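# Sharp Hölder exponents for constrained mean field games with Grushin type dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon control problems and deterministic mean field games in a compact planar set, with dynamics $\dot y_1=\alpha_1$, $\dot y_2=|y_1|^\nu\alpha_2$, quadratic control cost, and running and terminal costs that are Lipschitz in space. Cutrì, Mannucci, Marchi and Tchou gave conditions for the continuity of the value function. We find its optimal Hölder exponent, uniform in time, near a characteristic boundary point of power type. The exponent is an explicit function of $\nu$, of the order of contact $k$ and of the shape of the boundary. For smooth sets and $\nu\ge1$, the value function is Lipschitz for all such costs if and only if $k\ge2\nu+1$ at every characteristic point. In the unit disk the exponent is $1/2$ for $\nu=1$, tends to $0$ as $\nu\uparrow2$, and is again $1/2$ for $\nu\ge2$.

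The counterexamples use a linear terminal cost and no running cost. At convex points with $\nu<k\le\nu+1/2$, the exponent for such a cost drops at an explicit critical horizon. The upper bounds apply to every mild solution of a mean field game whose couplings are bounded and uniformly Lipschitz in space.

## 1 Introduction

We study the regularity of the value function of an agent who must remain in a compact set $\Sigma\subset\mathbb R^2$ and who moves according to

$$\dot y_1=\alpha_1,\qquad \dot y_2=|y_1|^\nu\alpha_2, \tag{1.1}$$

where $\nu>0$. Starting from $x$ at time $t$, the agent minimizes

$$J_t(y)=\int_t^T\Big[\frac{|\alpha(s)|^2}{2}+\ell(y(s),s)\Big]ds+g(y(T)), \tag{1.2}$$

and $u(x,t)$ denotes the minimum. In a mean field game, $\ell$ and $g$ depend on the distribution of the population.

For Euclidean dynamics in a $C^2$ domain, mild solutions of the game were introduced by Cannarsa and Capuani [3]. For regular costs their value function is Lipschitz [4], and it is semiconcave with a fractional modulus up to the boundary [5].

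The dynamics (1.1) were treated by Cutrì, Mannucci, Marchi and Tchou [7]. The difficulty lies at the *characteristic points*, where $\partial\Sigma$ meets the axis $\{x_1=0\}$ with horizontal tangent and Soner's inward pointing condition [10] fails. They prove that $u$ is continuous in space at points that are unreachable or have a reachability property. For regular boundaries they obtain that property under $x_1$-convexity, when the order of contact with the tangent exceeds $\nu+1/2$.

Our aim is to determine how far continuity can be improved when $\ell$ and $g$ are Lipschitz in space. Near a characteristic point of order $k>1$ (Definition 1.1), the optimal time-uniform Hölder exponent $\theta$ is the following.

| model of $\Sigma$ | $k\le\nu$ | $\nu<k\le\nu+1$ | $\nu+1\le k\le2\nu+1$ | $k\ge2\nu+1$ |
|---|---|---|---|---|
| convex, $x_2\ge\lvert x_1\rvert^k$ | $\frac1k$ | $1-\frac\nu k$ | $2-\frac{2\nu+1}k$ | $1$ |
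| concave, $x_2\ge-\lvert x_1\rvert^k$ | $\frac1{\nu+1}$ | $\frac1{\nu+1}$ | $2-\frac{2\nu+1}k$ | $1$ |
| inflection, $x_2\ge\operatorname{sign}(x_1)\lvert x_1\rvert^k$ | $\frac1k$ | $\frac1k$ | $2-\frac{2\nu+1}k$ | $1$ |

In particular, the Lipschitz estimate of [4] fails for the standard Grushin dynamics $\nu=1$ in the unit disk, a case covered by [7].

Convex points are unreachable exactly when $k\le\nu$. The worst regularity therefore occurs at points that are barely reachable. The number $\nu+1/2$ of [7] does not appear in the table, but it is a sharp threshold of another kind. When $\ell=0$ and $\partial_{x_1}g\ne0$ at a convex point, it decides whether an agent at that point leaves it for arbitrarily short horizons. This produces a loss of regularity in finite time when $\nu<k\le\nu+1/2$.

Apart from [7], the closest result we know is due to Colombo, Khalil and Rampazzo [6]. They construct neighboring feasible trajectories with a square root estimate and deduce continuity of the value function. Among their hypotheses is the transversality of the first Lie bracket to the boundary, which for Grushin fields corresponds to $\nu=1$. For the minimum time to reach the boundary with Hörmander fields, the exponent at a characteristic point is governed by the step alone [1]. Accessibility of characteristic points and cone conditions at them are studied in [2, 8].

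An estimate of $u$ through the cost of joining two points, as in [7, Theorem 4.1], cannot give an exponent above $1/(\nu+1)$ on the axis, and gives nothing at unreachable points. We deform the whole optimal curve instead.

The rest of this section fixes the setting. Section 2 estimates the cost of deforming an optimal curve. Section 3 proves the upper bounds. Section 4 proves that they are sharp and treats general smooth sets. Section 5 deals with mean field games.

### 1.1 Setting of the control problem

A curve is *admissible* if it is absolutely continuous, takes values in $\Sigma$, and solves (1.1) with $\alpha\in L^1$. We always take $\alpha_2=0$ where $y_1=0$, which is the cheapest choice, and we write $\|\dot y\|=|\alpha|$. Then $|\dot y|\le\kappa\|\dot y\|$, with $\kappa=\max\{1,\max_\Sigma|x_1|^\nu\}$.

The *length* of $y$ is $\int\|\dot y\|$ and its *energy* is $\int\|\dot y\|^2$. We denote by $d(x,x')\in[0,\infty]$ the infimum of the lengths of admissible curves from $x$ to $x'$. A horizontal segment has its Euclidean length. A vertical segment of size $\delta$ at abscissa $\xi\neq0$ has length $\delta|\xi|^{-\nu}$. We put $x^\delta=x+(0,\delta)$ for $\delta>0$.

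Throughout the paper we assume:

**(Lip)** $\ell\in C(\Sigma\times[0,T])$, $|\ell|\le K$, and $g$ and all the functions $\ell(\cdot,t)$ are $K$-Lipschitz for the Euclidean distance.

Hölder continuity also refers to the Euclidean distance. Unless stated otherwise, $C,c>0$ depend only on $\Sigma,\nu,T,K$ and on the point $p$ under study. We write $a\asymp b$ for $cb\le a\le Cb$.

The dynamics are invariant under vertical translations and under reflections in the two axes. We use these freely to normalize points of $\{x_1=0\}$.

**Definition 1.1.** Let $p\in\partial\Sigma$ with $p_1=0$. We say that $\Sigma$ is an *epigraph at $p$* if, after normalization, $p=0$ and

$$\Sigma\cap Q=\{x\in Q:\ x_2\ge f(x_1)\},\qquad Q=[-r_0,r_0]^2,$$

with $0<r_0\le1$, $f\in C^1$ and $f(0)=0$. For real $k>1$, we call $p$ a *characteristic point of order $k$* if moreover

$$f=|\phi|^k\ \text{ (convex)},\qquad f=-|\phi|^k\ \text{ (concave)},\qquad\text{or}\quad f=\operatorname{sign}(\phi)|\phi|^k\ \text{ (inflection)},$$

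where $\phi\in C^2$, $\phi(0)=0$ and $\phi'(0)>0$. Its exponent $\theta$ is given by the table above.

After reducing $r_0$, we may assume that $\phi$ is defined on $\mathbb R$, with $\phi'\asymp1$ and $\phi''$ bounded.

**Lemma 1.1.** *Optimal curves exist and $u(\cdot,t)$ is lower semicontinuous. If $y$ is optimal for $(x,t)$, then*

$$\int_t^T\|\dot y\|^2\le2K(1+T)\max_{[t,T]}|y-x|. \tag{1.3}$$

*In particular, optimal curves have length at most $\Lambda_0=(2KT(1+T)\operatorname{diam}\Sigma)^{1/2}$.*

*Proof.* A sequence of curves with bounded cost has a subsequence that converges uniformly, with controls converging weakly in $L^2$. The limit stays in $\Sigma$ and solves (1.1), and its cost is at most the lower limit of the costs. This gives the first two assertions. Comparison with the constant curve gives (1.3), and the Cauchy–Schwarz inequality bounds the length. ∎

## 2 Deformation of optimal curves

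The next lemma shows that additional length costs only a constant multiple of that length. It refines the concatenation argument of [7, Theorem 4.1].

**Lemma 2.1.** *Let $y$ be optimal for $(x,t)$, and let $x'\in\Sigma$ and $\eta>0$. Let $z:[t,T]\to\Sigma$ consist of finitely many admissible arcs. Assume that:*

*(a) $|z-y|\le\eta$ on $[t,T]$;*

*(b) $d(x',z(t))+\sum_s d(z(s^-),z(s^+))\le\eta$, where the sum runs over the jumps of $z$;*

*(c) $\|\dot z\|\le v+e$, with $v,e\ge0$, $v\in L^2$ and $\int e\le\eta$.*

*Then*

$$u(x',t)\le u(x,t)+\frac12\int_t^T\big(v^2-\|\dot y\|^2\big)+C\eta .$$

*Proof.* Slow $z$ down by replacing the time element $ds$ with $(1+e)\,ds$. Fill the initial gap and the jumps with unit speed admissible curves of total length at most $2\eta$. We obtain an admissible curve $\zeta$ from $x'$ to $z(T)$, defined on $[t,T+\eta']$ with $\eta'\le3\eta$. Since $(v+e)^2\le(v^2+e)(1+e)$,

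$$\int_t^{T+\eta'}\|\dot\zeta\|^2\le\int_t^Tv^2+3\eta .$$

We use the restriction of $\zeta$ to $[t,T]$ as a competitor. By Young's inequality, the discarded energy pays for the change of endpoint:

$$g(\zeta(T))\le g(z(T))+K\kappa\int_T^{T+\eta'}\|\dot\zeta\|\le g(y(T))+\frac12\int_T^{T+\eta'}\|\dot\zeta\|^2+C\eta. \tag{2.1}$$

Let $\sigma(s)$ be the old time corresponding to the new time $s$. Then $s-\eta'\le\sigma(s)\le s$ and $|\zeta(s)-y(\sigma(s))|\le(1+2\kappa)\eta$. By Fubini's theorem,

$$\int_t^T|\zeta-y|\le(1+2\kappa)T\eta+\eta'\int_t^T|\dot y|\le C\eta. \tag{2.2}$$

So the integral of $\ell$ changes by at most $C\eta$. Adding these estimates proves the lemma. ∎

**Corollary 2.1.** *For all $x,x'\in\Sigma$ and $t,t'\in[0,T]$,*

$$|u(x,t)-u(x',t')|\le C\big(d(x,x')+|t-t'|\big).$$

*Proof.* For $t=t'$, take $z=y$ in Lemma 2.1. Now let $x=x'$ and $\eta=t'-t>0$. Waiting at $x$ gives $u(x,t)\le u(x,t')+K\eta$. Conversely, let $y$ be optimal for $(x,t)$ and set $\zeta(s)=y(s-\eta)$ on $[t',T+\eta]$. Estimates (2.1) and (2.2), the latter on $[t',T]$, give $u(x,t')\le u(x,t)+C\eta$. ∎

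**Localization.** Let $p=0$ and $Q=[-r_0,r_0]^2$. Fix $r\in(0,r_0/4]$ with $\Lambda_0r^\nu\le r_0/4$, and set $U=\Sigma\cap(-r/2,r/2)^2$. We shrink $U$ when needed, keeping $r$ fixed.

Let $y$ be optimal for $(x,t)$, with $x\in U$ and $t<T$. Its *exit time* $\tau$ is the first time at which $|y_1|=r$, with $\tau=T$ if there is none. On $[t,\tau]$ we have $|y_2|\le r/2+\Lambda_0r^\nu\le r_0/2$. Hence any curve with $|z_1|\le2r$ and $|z_2-y_2|\le r$ stays in $Q$ on $[t,\tau]$. Whenever we define a deformation $z$ only on an initial interval, it is understood that $z=y$ afterwards.

**Lemma 2.2.** *Let $\Sigma$ be an epigraph at $p$, and let $\gamma\in(0,1]$. Suppose that*

$$u(x,t)\le u(x^\delta,t)+C\delta^\gamma\qquad\text{whenever }x,x^\delta\in U. \tag{2.3}$$

*Then $u(\cdot,t)$ is $\gamma$-Hölder near $p$. The estimate is uniform in $t$ if (2.3) is.*

*Proof.* Let $y$ be optimal for $(x,t)$ and set $z=y+(0,\delta)$ on $[t,\tau]$. This arc is admissible and has the same control as $y$. The jump at $\tau$, if present, has length at most $\delta r^{-\nu}$. Lemma 2.1 gives

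$$u(x^\delta,t)\le u(x,t)+C\delta. \tag{2.4}$$

Given $x,x'\in\Sigma$ near $p$, raise both to the height $\max\{x_2,x_2'\}+|x-x'|\max_{[-r_0,r_0]}|f'|$. The horizontal segment between the raised points lies in $\Sigma$. We conclude by (2.3), (2.4) and Corollary 2.1. ∎

## 3 The value function

The main result of this section is the upper bound.

**Theorem 3.1.** *Assume (Lip), and let $p$ be a characteristic point of order $k>1$, with exponent $\theta$. Then*

$$|u(x,t)-u(x',t')|\le C\big(|x-x'|^\theta+|t-t'|\big)$$

*for all $x,x'$ in a neighborhood of $p$ in $\Sigma$ and all $t,t'\in[0,T]$.*

By Corollary 2.1 and Lemma 2.2, it suffices to prove (2.3) with $\gamma=\theta$. We need three different deformations. The first makes no assumption on the shape of the boundary.

**Proposition 3.1.** *Let $\Sigma$ be an epigraph at $p$, with $|f'(\xi)|\le A|\xi|^{k-1}$ for some $A>0$ and $k>\max\{1,\nu\}$. Then (2.3) holds, uniformly in $t$, with*

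$$\gamma=\min\Big\{1,\ \max\Big\{1-\frac\nu k,\ 2-\frac{2\nu+1}k\Big\}\Big\}.$$

*Proof.* **Step 1.** Assume first that $x_2\ge f(x_1)+\delta$. We flatten the boundary near the axis. Put

$$\varepsilon=\Big(\frac{\delta}{2A}\Big)^{1/k},\qquad \tilde f(\xi)=\frac\delta2+\int_0^\xi f'(\sigma)\mathbf 1_{\{|\sigma|>\varepsilon\}}\,d\sigma .$$

Then $f\le\tilde f\le f+\delta$.

Let $y$ be optimal for $(x^\delta,t)$. We lower it by $\delta$ and reflect it on the graph of $\tilde f$ by Skorokhod's formula [9]. On $[t,\tau]$ set

$$q=\tilde f(y_1)-y_2+\delta,\qquad w(s)=\max_{[t,s]}q^+,\qquad z=(y_1,\ y_2-\delta+w).$$

The function $w$ is absolutely continuous and nondecreasing, with $w(t)=0$ and $w\le2\delta$. Thus $z(t)=x$, $|z-y|\le\delta$ and $z_2\ge\tilde f(z_1)\ge f(z_1)$.

Where $\dot w=0$ we have $\|\dot z\|=\|\dot y\|$. At almost every time with $\dot w>0$, the nonnegative function $w-q$ vanishes, so $\dot w=\dot q$. At such a time

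$$\dot z_2=f'(y_1)\,\dot y_1\,\mathbf 1_{\{|y_1|>\varepsilon\}} .$$

If $\dot z_2=0$, then $\|\dot z\|\le\|\dot y\|$. Otherwise $|y_1|>\varepsilon$, and the convex function $n(b)=(\dot y_1^2+|y_1|^{-2\nu}b^2)^{1/2}$ satisfies

$$|n'(\dot z_2)|=\frac{|\dot z_2|}{|y_1|^{2\nu}\,n(\dot z_2)}\le\min\big\{|y_1|^{-\nu},\ A|y_1|^{k-1-2\nu}\big\}\le C\delta^{\gamma-1}.$$

By convexity, $\|\dot z\|-\|\dot y\|=n(\dot z_2)-n(\dot z_2-\dot w)\le C\delta^{\gamma-1}\dot w$.

In all cases $\|\dot z\|\le\|\dot y\|+e$, where $e=C\delta^{\gamma-1}\dot w$ and $\int e\le C\delta^\gamma$. The jump at $\tau$ is a vertical segment in $\Sigma$ of length at most $\delta r^{-\nu}$. Lemma 2.1 with $v=\|\dot y\|$ gives (2.3).

**Step 2.** For general $x$, put $\delta_j=2^{-j}\delta$. The point $x^{\delta_j}$ lies at least $\delta_j$ above the graph of $f$. Step 1 therefore gives

$$u(x^{\delta_j},t)\le u(x^{\delta_{j-1}},t)+C\delta_j^\gamma\qquad(j\ge1).$$

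Sum over $j$ and use the lower semicontinuity of $u(\cdot,t)$ at $x$. ∎

The second deformation is a dilation. It applies when optimal curves are trapped near a convex point.

**Proposition 3.2.** *Let $p$ be a convex point of order $k$, and fix $t<T$ and $B\ge1$. Suppose that, for all $x\in U$, every optimal curve for $(x,t)$ stays in $Q$ and satisfies $y_2\le Bx_2$. Then (2.3) holds with $\gamma=1/k$ and a constant depending also on $B$.*

*Proof.* In $\Sigma\cap Q$ we have $|x|\le Cx_2^{1/k}$. Put $h=x_2+\delta$. Optimal curves from $x$ and from $x^\delta$ stay within $Ch^{1/k}$ of $p$. By (1.3), their energy is at most $Ch^{1/k}$. Hence both $u(x,t)$ and $u(x^\delta,t)$ are within $Ch^{1/k}$ of $\int_t^T\ell(p,s)\,ds+g(p)$. This settles the case $\delta\ge h/2$.

If $\delta<h/2$, set

$$\lambda=(1-\delta/h)^{1/k}\in[1/2,1],\qquad \psi(\xi)=\phi^{-1}(\lambda\phi(\xi)).$$

For $|\xi|\le r_0$, the point $\psi(\xi)$ lies between $0$ and $\xi$, and

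$$|\psi(\xi)|\ge c|\xi|,\qquad|\xi-\psi(\xi)|\le C(1-\lambda)|\xi|,\qquad 0<\psi'(\xi)=\frac{\lambda\phi'(\xi)}{\phi'(\psi(\xi))}\le1+C(1-\lambda).$$

Let $y$ be optimal for $(x^\delta,t)$, and define $z=(\psi(y_1),\lambda^ky_2)$ on $[t,T]$. Since $f\circ\psi=\lambda^kf$, this curve lies in $\Sigma$. The bounds above give

$$\|\dot z\|^2\le\big(1+C(1-\lambda)\big)\|\dot y\|^2,\qquad|z-y|\le C(1-\lambda)h^{1/k}.$$

The points $x$ and $z(t)$ are joined in $\Sigma$ by a horizontal segment of length at most $C(1-\lambda)h^{1/k}$. Lemma 2.1 with $v=\|\dot z\|$ yields

$$u(x,t)-u(x^\delta,t)\le C(1-\lambda)h^{1/k}=C\big(h^{1/k}-(h-\delta)^{1/k}\big)\le C\delta^{1/k}.\qquad∎$$

At an inflection point the curves are not trapped. Here we use the fact that the agent can climb on the left of the axis, so an optimal curve spends little energy climbing on the right.

**Proposition 3.3.** *At an inflection point of order $k$, (2.3) holds with $\gamma=1/k$, uniformly in $t$.*

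*Proof.* Let $F=f^{-1}$, so that $\Sigma\cap Q=\{x\in Q:x_1\le F(x_2)\}$. The function $F$ is increasing and $1/k$-Hölder on $\mathbb R$. For $h>0$ it satisfies $F(h)\asymp h^{1/k}$ and $F'(h)\asymp h^{1/k-1}$. Let $y$ be optimal for $(x^\delta,t)$, with control $\alpha$.

**Step 1.** We claim that, for $s\in(t,\tau]$,

$$\int_t^s\mathbf 1_{\{y_1>0\}}\alpha_2^2\le CR,\qquad R=\max_{[t,s]}y_1^+. \tag{3.1}$$

We may assume $R>0$. Set $z=(-|y_1|-R,\ y_2)$ on $[t,s]$. This arc lies in $\Sigma$ because $z_1\le y_1$. We have $|z-y|\le3R$, and the gaps at its two ends are horizontal segments of length at most $3R$.

Moreover $|z_1|\ge|y_1|$ everywhere, and $|z_1|\ge2y_1$ where $y_1>0$. So on $[t,s]$

$$\|\dot z\|^2\le\|\dot y\|^2-(1-4^{-\nu})\mathbf 1_{\{y_1>0\}}\alpha_2^2 .$$

Apply Lemma 2.1 with $v=\|\dot z\|$ and with both starting points equal to $x^\delta$. This gives (3.1).

**Step 2.** Put $H(s)=\max_{[t,s]}y_2$. Split $[t,\tau]$ into the intervals

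$$I_0=\{H<2\delta\},\qquad I_j=\{2^j\delta\le H<2^{j+1}\delta\}\quad(j\ge1).$$

We discard those of zero length, and finitely many remain. Set

$$w=\sup_{h\in\mathbb R}\big(F(h)-F(h-\delta)\big),\qquad\lambda_j=\inf_{h\ge2^j\delta}\frac{F(h-\delta)}{F(h)}\quad(j\ge1).$$

Then $w\le C\delta^{1/k}$, $c\le\lambda_j\le1$ and $1-\lambda_j\le C2^{-j}$. We shrink $U$ so that $w\le r$. On $[t,\tau]$ define

$$z_2=\min\{y_2,\ H-\delta\},\qquad z_1=\begin{cases}-|y_1|-w&\text{on }I_0,\\ \lambda_jy_1^+-y_1^-&\text{on }I_j,\ j\ge1.\end{cases}$$

We have $z_2(t)=x_2$, $0\le y_2-z_2\le\delta$, and $|\dot z_2|\le|\dot y_2|$ almost everywhere.

Let us check the constraint. Clearly $z_1\le y_1\le F(y_2)$. On $I_0$ we have $z_1\le F(H)-w\le F(H-\delta)$. On $I_j$, $j\ge1$, we have $z_1\le\lambda_jF(H)\le F(H-\delta)$. Hence $z_1\le F(z_2)$ and $z$ lies in $\Sigma$.

**Step 3.** Put $\eta_j=2^{-j(1-1/k)}\delta^{1/k}$. Since $k>1$, we have $\sum_{j\ge0}\eta_j\le C\delta^{1/k}$.

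On $I_j$ we have $y_1^+\le F(2^{j+1}\delta)$, and therefore $|z_1-y_1|\le C\eta_j$. The initial gap and the jumps between consecutive intervals are thus horizontal segments in $\Sigma$, of total length at most $C\delta^{1/k}$.

If $\tau<T$, then $|z_1(\tau^-)|\ge cr$. We join $z(\tau^-)$ to $y(\tau)$ by moving up and then horizontally, with length at most $C\delta^{1/k}$.

On $I_0$ we have $\|\dot z\|\le\|\dot y\|$. For $j\ge1$, (3.1) gives

$$\int_{I_j}\big(\|\dot z\|^2-\|\dot y\|^2\big)\le(\lambda_j^{-2\nu}-1)\int_{I_j}\mathbf 1_{\{y_1>0\}}\alpha_2^2\le C2^{-j}F(2^{j+1}\delta)\le C\eta_j .$$

Lemma 2.1 with $v=\|\dot z\|$ completes the proof. ∎

*Proof of Theorem 3.1.* Proposition 3.1 covers all points with $k\ge\nu+1$, and the convex points with $k>\nu$. Proposition 3.3 covers the remaining inflection points. Two cases are left.

**Case 1: $p$ is convex and $k\le\nu$.** We use Gronwall's lemma, as in [7, Example 5.4]. While an admissible curve stays in $Q$,

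$$|\dot y_2|\le|y_1|^\nu\|\dot y\|\le Cy_2^{\nu/k}\|\dot y\|\le Cy_2\|\dot y\|. \tag{3.2}$$

So an optimal curve from $x$ satisfies $y_2\le e^{C\Lambda_0}x_2$ as long as it stays in $Q$. Since $|y|\le Cy_2^{1/k}$ there, it never reaches $\partial Q$ if $U$ is small. Proposition 3.2 applies with $B=e^{C\Lambda_0}$.

**Case 2: $p$ is concave and $k<\nu+1$.** Let $\rho=\delta^{1/(\nu+1)}$. From $x$, move horizontally away from the axis by $\rho$, then up by $\delta$, then back to $x^\delta$. If $U$ is small, this path lies in $\Sigma$. Its length is at most $2\rho+\delta\rho^{-\nu}=3\rho$, so Corollary 2.1 gives (2.3). ∎

The loss of regularity does not spread to the other points.

**Proposition 3.4.** *The function $u$ is Lipschitz in a neighborhood of $\{p\}\times[0,T]$ in each of the following cases:*

*(a) $p$ is an interior point of $\Sigma$;*

*(b) $p_1\ne0$ and, near $p$, $\Sigma$ is the closure of a Lipschitz domain;*

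*(c) $\nu\ge1$, $p=0$ and $\Sigma\cap Q=\{x\in Q:x_1\le F(x_2)\}$, with $F$ Lipschitz.*

*Proof.* In cases (a) and (b) with $p_1\neq0$, we have $d(x,x')\le C|x-x'|$ near $p$, and Corollary 2.1 applies. At an interior point on the axis, the proof of (2.4) works for translations in both vertical directions, and horizontal displacements are covered by Corollary 2.1.

For (c) we push the curve inward, in the spirit of [10]. Let $N\ge1$ be a Lipschitz constant of $F$. Let $x,x'\in U$ and $\delta=|x-x'|$, and let $y$ be optimal for $(x,t)$, with control $\alpha$. On $[t,\tau]$ set

$$w(s)=N\delta\exp\Big(\nu N\int_t^s|\alpha_2|\Big),\qquad z_1=y_1-w,\qquad z_2(s)=x_2'+\int_t^s|z_1|^\nu\alpha_2 .$$

Then $w\le C\delta$, and $w\le r/2$ if $U$ is small. Since $\nu\ge1$,

$$|z_2(s)-y_2(s)|\le\delta+\nu\int_t^sw|\alpha_2|=w(s)/N .$$

Hence $z_1\le F(y_2)-w\le F(z_2)$, so $z$ lies in $\Sigma$. Also $\|\dot z\|\le\|\dot y\|+\dot w$.

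The initial gap is horizontal, of length at most $(1+N)\delta$. If $\tau<T$, we go from $z(\tau^-)$ vertically to the height $y_2(\tau)$, and then horizontally to $y(\tau)$. The same inequality shows that this path lies in $\Sigma$, and its length is at most $C\delta$. Lemma 2.1 with $e=\dot w$ gives $u(x',t)\le u(x,t)+C\delta$. ∎

## 4 Examples and counterexamples

In this section $\ell=0$. The Cauchy–Schwarz inequality and parametrization at constant speed give

$$u(x,t)=\inf_{z\in\Sigma}\Big\{\frac{d(x,z)^2}{2(T-t)}+g(z)\Big\}\qquad(t<T). \tag{4.1}$$

At a convex point we can compute the exponent at a fixed time, for every terminal cost with a nonzero tangential derivative. In the next theorem and its proof, constants may also depend on $g$ and $t$.

**Theorem 4.1.** *Let $p$ be a convex point of order $k\le2\nu+1$, and let $\ell=0$. Let $g$ be Lipschitz and differentiable at $p$, with $\partial_{x_1}g(p)\neq0$. Define*

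$$T_*=\inf\Big\{\frac{d(p,z)^2}{2(g(p)-g(z))}:\ z\in\Sigma,\ g(z)<g(p)\Big\}.$$

*(i) $T_*=\infty$ if $k\le\nu$; $\ 0<T_*<\infty$ if $\nu<k\le\nu+\frac12$; and $T_*=0$ if $k>\nu+\frac12$.*

*(ii) If $0<T-t<T_*$, then $u(\cdot,t)$ is $1/k$-Hölder near $p$, and $u(p,t)-u(p^\delta,t)\asymp\delta^{1/k}$ for small $\delta$.*

*(iii) If $T-t>T_*$, then $u(\cdot,t)$ is $\theta$-Hölder near $p$, and $u(p,t)-u(p^\delta,t)\asymp\delta^\theta$ for small $\delta$.*

*Proof.* **(i)** If $k\le\nu$, (3.2) shows that every admissible curve from $p$ is constant. So $T_*=\infty$.

Let $k>\nu$. Along an admissible curve in $Q$,

$$\Big|\frac d{ds}\,y_2^{1-\nu/k}\Big|\le C\|\dot y\|\qquad\text{where }y_2>0. \tag{4.2}$$

The boundary arc from $p$ to $(\xi,f(\xi))$ has length at most $C(|\xi|+|\xi|^{k-\nu})$. Adding a horizontal segment, we get

$$d(p,x)\le C\big(x_2^{1/k}+x_2^{1-\nu/k}\big)\qquad\text{for }x\in\Sigma\text{ near }p. \tag{4.3}$$

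Let $z_\delta$ be the boundary point at height $\delta$ on the side where $g$ decreases. For small $\delta$,

$$g(p)-g(z_\delta)\ge c\,\delta^{1/k}. \tag{4.4}$$

By (4.3) and (4.4), $T_*\le C(\delta^{1/k}+\delta^{2-(2\nu+1)/k})$. Thus $T_*<\infty$, and $T_*=0$ if $k>\nu+\frac12$.

Let $\nu<k\le\nu+\frac12$. If $d(p,z)$ is small, (4.2) gives

$$|z-p|\le Cz_2^{1/k}\le Cd(p,z)^{1/(k-\nu)}\le Cd(p,z)^2 .$$

Since $\Sigma$ is bounded, $|z-p|\le Cd(p,z)^2$ holds for all $z\in\Sigma$. Hence $T_*>0$.

**(ii)** By (4.1), $u(p,t)=g(p)$. Moving horizontally from $p^\delta$ to $z_\delta$ and using (4.4), we get

$$u(p^\delta,t)\le g(p)-c\delta^{1/k}+C\delta^{2/k}.$$

This proves the lower bound.

The Hölder estimate follows from Theorem 3.1 if $k\le\nu$. Otherwise $\nu<k\le\nu+\frac12$. Let $y$ be optimal for $(x,t)$, with $x$ near $p$, and let $\Lambda$ be its length. By the definition of $T_*$,

$$\frac{\Lambda^2}{2(T-t)}\le g(x)-g(y(T))\le K|x-p|+\frac{(\Lambda+d(p,x))^2}{2T_*}.$$

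Since $T-t<T_*$ and $1-\nu/k\le1/(2k)$, this and (4.3) give

$$\Lambda\le C\big(|x-p|^{1/2}+d(p,x)\big)\le Cx_2^{1-\nu/k}.$$

So $y$ stays in $Q$, and (4.2) yields $y_2\le Cx_2$. Proposition 3.2 and Lemma 2.2 give the Hölder estimate.

**(iii)** By Theorem 3.1, only the lower bound needs proof. Here $k>\nu$ and $u(p,t)<g(p)$. Fix an optimal curve $y$ for $(p,t)$. It has length $\Lambda>0$.

For small $\delta$, the curve reaches the height $\delta$ before leaving $Q$. Let $q$ be the first point at which it does so. Up to that time $|y_1|\le a$, where $a=C\delta^{1/k}$. On this initial arc $\int|\alpha_1|\ge|q_1|$ and $\int|\alpha_2|\ge V$, where $V=\delta a^{-\nu}$. Its length is therefore at least $(q_1^2+V^2)^{1/2}$.

Replace this arc by the horizontal segment from $p^\delta$ to $q$, which lies in $\Sigma$. The length decreases by at least

$$S=(q_1^2+V^2)^{1/2}-|q_1|\ge\frac{V^2}{2a+V}\ge c\min\big\{\delta^{1-\nu/k},\ \delta^{2-(2\nu+1)/k}\big\}=c\,\delta^\theta .$$

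Since $0\le S\le\Lambda$, formula (4.1) gives

$$u(p^\delta,t)\le\frac{(\Lambda-S)^2}{2(T-t)}+g(y(T))\le u(p,t)-\frac{\Lambda S}{2(T-t)}.\qquad∎$$

For the other shapes we compare two agents who want to move to the right. One has a free path and the other meets an obstacle.

**Lemma 4.1.** *Let $\Sigma$ be an epigraph at $p$, and let $\ell=0$ and $g(x)=-x_1$. Let $x,x^\delta\in U$, $h>0$ and $0<b\le\min\{r/4,T\}$, with $|x_1|\le b$. Suppose that*

$$\max_{[x_1,\,x_1+b]}f\le x_2+\delta,\qquad\max_{[x_1,\,x_1+b/2]}f\ge x_2+h .$$

*Then $u(x,T-b)-u(x^\delta,T-b)\ge c\min\{b,\ h^2b^{-2\nu-1}\}$.*

*Proof.* Let $t=T-b$. For a curve starting at abscissa $x_1$,

$$J_t(y)=\frac D2-x_1-\frac b2,\qquad D=\int_t^T\big[(\alpha_1-1)^2+\alpha_2^2\big].$$

From $x^\delta$, the control $(1,0)$ is admissible and gives $D=0$.

Let $y$ be an admissible curve from $x$ with $D<b/4$. Then

$$|y_1(s)-x_1-(s-t)|\le\sqrt{bD}<b/2 .$$

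Hence $|y_1|\le3b$ and $|y_2-x_2|\le(3b)^\nu\sqrt{bD}$, so $y$ stays in $Q$. Moreover $y_1$ takes every value in $[x_1,x_1+b/2]$, so $y_2$ must reach $x_2+h$. This gives $D\ge9^{-\nu}h^2b^{-2\nu-1}$. ∎

**Theorem 4.2.** *Let $p$ be a characteristic point of order $k\le2\nu+1$. There is $M>0$ with the following property. For $\ell=0$ and $g(x)=-Mx_1$, there are $x_n\to p$ in $\Sigma$, $\delta_n\downarrow0$ and $t_n\in[0,T)$ such that*

$$u(x_n,t_n)-u(x_n^{\delta_n},t_n)\ge c\,\delta_n^\theta .$$

*Thus, whenever $\theta<1$, the term $|x-x'|^\theta$ in Theorem 3.1 cannot be replaced by $o(|x-x'|^\theta)$.*

*Proof.* **Case 1: $p$ is convex.** If $k\le\nu$, use Theorem 4.1(ii) with $M=1$. If $k>\nu$, then $T_*$ is finite and proportional to $1/M$. Choose $M$ so that $T_*<T$, and use Theorem 4.1(iii) with $t=0$.

**Case 2: $p$ is an inflection point.** Apply Lemma 4.1 with $x=p$, $\delta=f(b)$, $h=f(b/2)$ and $b\to0$. Since $h\asymp\delta\asymp b^k$, the lower bound is comparable to

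$$\min\big\{\delta^{1/k},\ \delta^{2-(2\nu+1)/k}\big\}=\delta^\theta .$$

**Case 3: $p$ is concave.** Apply Lemma 4.1 with

$$x=(-a,f(-a)),\qquad h=\delta=|f(-a)|,\qquad b=\max\{2a,\ \delta^{1/(\nu+1)}\},$$

and let $a\downarrow0$. If $k\le\nu+1$, then $b\asymp\delta^{1/(\nu+1)}$, and both terms of the minimum are comparable to $b$. If $k\ge\nu+1$, then $b\asymp\delta^{1/k}$, and the minimum is comparable to $\delta^{2-(2\nu+1)/k}$. ∎

Now let $\Sigma$ be the closure of a bounded open set with $C^\infty$ boundary. Its characteristic points form a closed set and are isolated, so there are finitely many. At each of them the boundary has an order of contact $k\in\{2,3,\dots,\infty\}$ with its tangent.

If $k<\infty$, then $f(\xi)=\xi^k\beta(\xi)$ with $\beta$ smooth and $\beta(0)\ne0$. Definition 1.1 then holds with $\phi(\xi)=\xi|\beta(\xi)|^{1/k}$, possibly after a reflection. If $k=\infty$, we set $\theta=1$. Let $\theta_\Sigma$ be the least of these exponents, with $\theta_\Sigma=1$ if there are no characteristic points.

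**Corollary 4.1.** *Let $\Sigma$ be smooth as above. Assume that $\nu\ge1$, or that $\partial\Sigma$ meets the axis only at characteristic points. Then $\theta_\Sigma$ is the largest $\gamma\in(0,1]$ such that $u\in C^{0,\gamma}(\Sigma\times[0,T])$ for all costs satisfying (Lip), with arbitrary $K$. In particular, $u$ is Lipschitz for all such costs if and only if $k\ge2\nu+1$ at every characteristic point.*

*Proof.* Apply Theorem 3.1 at the characteristic points of finite order. At those of infinite order, apply Proposition 3.1 with $k=2\nu+1$, together with Lemma 2.2 and Corollary 2.1. Proposition 3.4 covers all other points. Compactness gives the global estimate, and Theorem 4.2 gives its optimality. ∎

**Example 4.1.** Let $\Sigma$ be the closed unit disk centered at the origin. Its boundary meets the axis at the poles $(0,\pm1)$, which are convex points of order $2$. Hence

$$\theta_\Sigma=\begin{cases}1,&0<\nu\le\frac12,\\ \frac32-\nu,&\frac12\le\nu\le1,\\ 1-\frac\nu2,&1\le\nu<2,\\ \frac12,&\nu\ge2.\end{cases}$$

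Take $\ell=0$ and $g(x)=x_1$. Theorem 4.1 gives the exact exponent of $u(\cdot,t)$ at the poles.

- If $\frac12\le\nu<\frac32$ or $\nu\ge2$, it equals $\theta_\Sigma$ for every $t<T$.
- If $\frac32\le\nu<2$, then $0<T_*<\infty$. The exponent equals $\frac12$ for $0<T-t<T_*$, and $1-\frac\nu2\le\frac14$ for $T-t>T_*$.

**Remark 4.1.** In Cases 2 and 3 of Theorem 4.2 we have $t_n\to T$, so at those points we claim optimality only for the time-uniform estimate. We do not determine the exponent at the single time $T-t=T_*$. For $\nu<1$ we do not treat non-characteristic boundary points on the axis.

## 5 Mean field games

We use the framework of [7, Section 6]. Let $\mathcal P(\Sigma)$ be the set of probability measures on $\Sigma$ with the narrow topology. The couplings are continuous maps

$$L:\mathcal P(\Sigma)\to C(\Sigma\times[0,T]),\qquad G:\mathcal P(\Sigma)\to C(\Sigma).$$

We assume that $L[m](\cdot,t)$ and $G[m]$ are bounded by $K$ and $K$-Lipschitz, for all $m$ and $t$.

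A probability measure $\mu$ on admissible curves has time marginals $m(t)$, which depend continuously on $t$. They determine the costs $\ell(x,t)=L[m(t)](x,t)$ and $g=G[m(T)]$. The measure $\mu$ is a *relaxed equilibrium* for $m_0$ if $m(0)=m_0$ and its support consists of curves that are optimal for these costs. The pair $(u,m)$, where $u$ is the corresponding value function, is a *mild solution*.

**Corollary 5.1.** *(i) Let $\Sigma$ and $\nu$ be as in Corollary 4.1. Every mild solution satisfies*

$$|u(x,t)-u(x',t')|\le C\big(|x-x'|^{\theta_\Sigma}+|t-t'|\big),$$

*with $C$ independent of $m_0$ and of the equilibrium.*

*(ii) Let $\Sigma$ be the unit disk, $p=(0,-1)$ and $L=0$. Let $\frac12<\nu<\frac32$ or $\nu\ge2$. Suppose that every $G[m]$ is differentiable at $p$, with $\partial_{x_1}G[m](p)\neq0$. Then mild solutions exist for every $m_0$. For each of them and each $t<T$,*

$$u(p,t)-u(p^\delta,t)\asymp\delta^{\theta_\Sigma}\qquad\text{as }\delta\downarrow0,$$

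*with constants depending on the solution and on $t$. In particular, no mild solution has a Lipschitz value function.*

*Proof.* The costs determined by any equilibrium satisfy (Lip) with the same $K$. So (i) follows from Corollary 2.1 and the proof of Corollary 4.1.

For existence in (ii) we use [7, Lemma 2.1 and Theorem 6.1]. These give a relaxed equilibrium provided that each $x\in\Sigma$ has one of two properties:

- $x$ is unreachable, that is, $d(x,x')=\infty$ for all $x'\ne x$;
- $x$ has the reachability property, which follows from $d(x',x)\to0$ as $x'\to x$ by parametrizing at unit speed.

In the disk, the second property holds at interior points and at points off the axis. At the poles, the first holds for $\nu\ge2$ by (3.2), and the second holds for $\nu<2$ by (4.3).

The asymptotic estimate is Theorem 4.1 with $g=G[m(T)]$, since $T_*=0$ for $\nu<\frac32$ and $T_*=\infty$ for $\nu\ge2$. ∎

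**Example 5.1.** In the unit disk with $\nu=1$, take $L=0$ and

$$G[m](x)=x_1+\int_\Sigma e^{-|x-z|^2}\,dm(z).$$

This coupling is smooth and monotone, and $\partial_{x_1}G[m]\ge1-\sqrt{2/e}>0$. For every initial distribution, every mild solution and every $t<T$, the function $u(\cdot,t)$ belongs to $C^{0,1/2}(\Sigma)$ and to no $C^{0,\gamma}(\Sigma)$ with $\gamma>1/2$.

## References

[1] P. Albano, P. Cannarsa, T. Scarinci, *Regularity results for the minimum time function with Hörmander vector fields*, arXiv:1702.07618.

[2] Z. M. Balogh, R. Monti, *Accessible domains in the Heisenberg group*, Proc. Amer. Math. Soc. 132 (2004), 97–106.

[3] P. Cannarsa, R. Capuani, *Existence and uniqueness for mean field games with state constraints*, in PDE Models for Multi-Agent Phenomena, Springer INdAM Ser. 28, 2018.

[4] P. Cannarsa, R. Capuani, P. Cardaliaguet, *$C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games*, arXiv:1806.08966.

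[5] P. Cannarsa, R. Capuani, P. Cardaliaguet, *Mean field games with state constraints: from mild to pointwise solutions of the PDE system*, arXiv:1812.11374.

[6] G. Colombo, N. T. Khalil, F. Rampazzo, *Rotational controls and uniqueness of constrained viscosity solutions of Hamilton–Jacobi PDE*, arXiv:2110.08530.

[7] A. Cutrì, P. Mannucci, C. Marchi, N. Tchou, *Constrained Mean Field Games with Grushin type dynamics*, arXiv preprint, February 2026.

[8] R. Monti, D. Morbidelli, *John domains for the control distance of diagonal vector fields*, J. Anal. Math. 92 (2004).

[9] A. V. Skorokhod, *Stochastic equations for diffusion processes in a bounded region*, Theory Probab. Appl. 6 (1961).

[10] H. M. Soner, *Optimal control with state-space constraint I*, SIAM J. Control Optim. 24 (1986).
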